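\documentclass[11pt,oneside]{article}
\usepackage{geometry,amsmath,amsthm,amssymb}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{notation}{Notation}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\title{Minimax estimation of non-gradient drifts, linear outside a ball, in stochastic differential equations driven by fractional Brownian motions and observed with a fixed step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
One solution of $dX_t=(-\kappa X_t+g(X_t))dt+\sigma dB_t$ in $\R^d$, $d\ge2$, is observed $n$ times with an arbitrary fixed step. The Hurst index $H\ne1/2$ of $B$ and the constants $\kappa,\sigma>0$ are known. The vector field $g$ is supported in a known ball and belongs to a Sobolev ball of order $\beta\ge2d+3/H+7$. No gradient structure, contraction or smallness is assumed. We prove that the stationary law of finitely many consecutive observations determines $g$, with a two-sided Lipschitz estimate. We deduce that a least squares estimator converges in $L^2$ at the rate $n^{-\beta/(2\beta+d+2/H)}$, and we show that this rate is minimax.
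\end{abstract}

\section{Introduction}

Let $X$ solve the stochastic differential equation (SDE)
\begin{equation}\label{SDE}
X_t=x_0+\int_0^tb(X_s)ds+\sigma B_t,\qquad b(x)=-\kappa x+g(x),
\end{equation}
in $\R^d$, where $B$ is a fractional Brownian motion with Hurst index $H$, the constants $\kappa,\sigma>0$ and $H$ are known, and $g$ is an unknown vector field supported in a ball. Inside the ball the dynamics may have several equilibria, limit cycles or chaotic sets. Our aim is to find how accurately $g$ can be estimated from $X_h,X_{2h},\dots,X_{nh}$ when the step $h$ is fixed.

For parametric drifts, $H>1/2$ and $h\to0$, Neuenkirch and Tindel \cite{NT} proved the consistency of a least squares estimator (LSE). Shimizu and Nakajima \cite{SN} studied its limit law for scalar equations, which they found to be Gaussian for $H\le3/4$ and of Hermite type for $H>3/4$, and they asked for an optimal estimator from discrete data. Both papers assume that the drift is a contractive gradient and that the contrast identifies it.

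Panloup {\it et al.} \cite{PTV} treated a fixed step and parametric drifts which need not be gradients. They assume that the one-time stationary law identifies the parameter, and check this in examples. Their rates require contraction and an assumed stability inequality, and are at best $n^{H-1}$ when $H>1/2$. Haress and Richard \cite{HR} also use increments, again under an identifiability assumption. The one-time law cannot suffice for \eqref{SDE}: in the plane, the fields $\pm u(|x|)(-x_2,x_1)$ give the same law by symmetry. Nonparametric estimation from a continuous record was studied by Comte and Marie \cite{CM}. For Brownian noise and a fixed step, Gobet {\it et al.} \cite{GHR} found the minimax rates in dimension one, and Nickl \cite{Nickl} treated reversible diffusions in higher dimensions. These two papers use the spectral theory of a self-adjoint generator, which \eqref{SDE} does not have.

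We take $d\ge2$, $H\ne1/2$ and $g$ of Sobolev regularity $\beta\ge2d+3/H+7$. For every step $h$ we prove identifiability and a Lipschitz stability estimate, and we show that the minimax rate is $n^{-\beta/(2\beta+d+2/H)}$. If $H>1/2$ and $\beta$ is large, this is faster than the rate $n^{H-1}$ of the sample mean. If $H>3/4$ and $\beta$ is large, it is also faster than the rate $n^{2H-2}$ of the Hermite variations used in \cite{SN}. The estimator achieves this by fitting the Hermite terms as nuisance parameters.

The main idea is to use the memory of the noise as a control. Weighting the data by an exponential of earlier residuals amounts to adding a deterministic force to the equation, and for $H\ne1/2$ this force persists until the next observation. We choose it so that the solution avoids the support of $g$ and then enters it at high speed just before it is observed. The dependence on $g$ then becomes linear and explicit.

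High speed limits are used in inverse scattering by Enss and Weder \cite{EW}, and nonlocality serves as a control in the fractional Calder\'on problem of Ghosh {\it et al.} \cite{GSU}. Combining an elliptic estimate with injectivity is a standard route to stability in inverse problems. Our ergodic theorem is an expansion of the type proved by Dehling and Taqqu \cite{DT} and Ho and Hsing \cite{HH} for long memory sequences. In the lower bound we control a score through integration by parts, as in Gobet \cite{Gobet} and Amorino and Gloter \cite{AG}.

\section{Main results}

Rescaling time and space, we take $h=\sigma=1$. This replaces $\kappa$ by $\kappa h$ and changes only constants. The data are $X_1,\dots,X_n$, and $x_0$ is deterministic.

\begin{notation}
We put $\jb{k}=(1+|k|^2)^{1/2}$, $\hat f(k)=\int e^{-ik\cdot x}f(x)dx$ and $\|f\|_s=\|\jb{k}^s\hat f\|_{L^2}$. For a vector field, $\D f=(\dv f,f)$. The operator $\Pi_0$ is the identity, and $\Pi_1$ is the $L^2$ projection onto gradient fields. Unless stated otherwise, the constants $c,C>0$ and those implied by $\lesssim$ depend only on $d,H,\kappa,x_0$ and on $\beta,R_0,R_1$ below.
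\end{notation}

\begin{assumption}\label{A1}
$d\ge2$ and $H\in(0,1)\setminus\{1/2\}$.
\end{assumption}

\begin{assumption}\label{A2}
For known $R_0,R_1>0$ and $\beta\ge2d+3/H+7$, the field $g$ belongs to
\[
\G=\{g:\R^d\to\R^d:\ \supp g\subset\{|x|\le R_0\},\ \|g\|_\beta\le R_1\}.
\]
\end{assumption}

Let $\bar X$ be the stationary solution (see Proposition \ref{forget}). For $N\ge2$ and $\xi=(\xi_1,\dots,\xi_{N-1})\in(\R^d)^{N-1}$, define the path functionals
\[
\phi_\xi(X)=C_\xi\exp\Big\{\sum_{j=1}^{N-1}\xi_j\cdot(X_{-j}-e^{-\kappa}X_{-j-1})\Big\},\qquad
F_{\xi,k}(X)=\phi_\xi(X)e^{-ik\cdot X_0},
\]
where $C_\xi$ is chosen so that $E\phi_\xi(\bar X)=1$ when $g=0$. Then
\[
\nu_g(\xi,k)=EF_{\xi,k}(\bar X)
\]
is the Fourier transform of the weighted density $p_{g,\xi}(x)dx=E[\phi_\xi(\bar X);\bar X_0\in dx]$.

\begin{theo}\label{stab}
Under Assumptions \ref{A1} and \ref{A2}, there exist an integer $N$, depending only on $\kappa$ and $H$, and a finite set $\Xi\subset(\R^d)^{N-1}$ such that, for all $g,g'\in\G$,
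\[
\|\D(g'-g)\|_0\lesssim\sum_{\xi\in\Xi}\|p_{g',\xi}-p_{g,\xi}\|_{1/H}\lesssim\|\D(g'-g)\|_0 .
\]
In particular, the stationary law of $N+1$ consecutive observations determines $g$.
\end{theo}

The set $\Xi$ is constructed in Proposition \ref{key} and depends only on known quantities. To define the estimator, put
\[
M=\Big\lfloor\frac1{2-2H}\Big\rfloor,\qquad r=\frac d2+\frac1H+1,
\]
and, for $\iota\in\{0,1\}$ and $K\in[1,\infty]$,
\begin{equation}\label{weight}
w(k)=\min\{\jb{k}^{-\iota},K^{r-\iota}\jb{k}^{-r}\},\qquad
[\Delta]_{\Xi}^2=\sum_{\xi\in\Xi}\int w(k)^2\jb{k}^{2/H}|\Delta(\xi,k)|^2dk .
\end{equation}
For $a\in\R^d$, let $\nu_{g+a}$ correspond to the drift $b+a$, and write $\partial^\alpha\nu_g=\partial_a^\alpha\nu_{g+a}|_{a=0}$. For $\eta=(\eta_\alpha)_{1\le|\alpha|\le M}$, write $\eta\cdot\partial\nu_g=\sum_\alpha\eta_\alpha\partial^\alpha\nu_g$. This term is absent if $H<1/2$. Let $\nu^n(\xi,k)$ be the average of $F_{\xi,k}(X_{j+\cdot})$ over $n/2<j\le n$, and set
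\[
Q_n(g,\eta)=[\nu^n-\nu_g-\eta\cdot\partial\nu_g]_\Xi^2,\qquad K=n^{1/(2\beta+d+2/H-2\iota)} .
\]
The LSE $(g_n,\eta_n)$ is any measurable choice that minimizes $Q_n$, up to $n^{-2}$, over $g\in\G$ and $|\eta|\le n^{(H-1)/2}$.

\begin{theo}\label{main}
Under Assumptions \ref{A1} and \ref{A2}, for $\iota\in\{0,1\}$ and all large $n$,
\[
\sup_{g\in\G}E_g\|\Pi_\iota(g_n-g)\|_0^2\ \lesssim\ n^{-\frac{2\beta}{2\beta+d+2/H-2\iota}}\ \lesssim\ \inf_{\tilde g}\sup_{g\in\G}E_g\|\tilde g-\Pi_\iota g\|_0^2,
\]
where the infimum is over all measurable functions of $X_1,\dots,X_n$.
\end{theo}

The case $\iota=0$ gives the minimax rate for the whole drift, and $\iota=1$ gives the faster rate for its gradient part. We do not claim uniformity in the step, sharp constants, or that $g_n$ is easy to compute.

\section{Ergodic theorem}

Put $q=r+d+3$ and $m=\lceil q+2/H+1\rceil$. Since $\beta>m+1+d/2$, the set $\G$ is bounded in $C_b^{m+1}$. We extend $B$ to $\R$ and allow the drift to depend on time:
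\begin{equation}\label{inh}
dX_t=(-\kappa X_t+g_t(X_t))dt+dB_t .
\end{equation}
Here $g_t$ is measurable in $t$ and bounded in $C_b^{m+1}$. Constants depend on $(g_t)$ only through this bound, and they may depend on $N$. For an integer $L$, let $X^L$ be the solution with $X^L_{-L}=0$. Let $Y_t=\int_{-\infty}^te^{-\kappa(t-s)}dB_s$.

Existence and uniqueness of the stationary solution of \eqref{SDE} are due to Hairer \cite{Hairer}, and Li {\it et al.} \cite{LPS} proved that its density is smooth in a parameter. We need quantitative statements, which we obtain by conditioning on a part of the noise.

\begin{lemm}\label{split}
Let $G$ be a centered Gaussian process with $d$ i.i.d.\ components. Let $(e_j)$ be a countable family in the Cameron--Martin space of one component, with $\|\sum c_je_j\|^2\le\sum c_j^2$ for all finite real sequences $(c_j)$. Then, on an extended probability space, $G=G'+\sum\zeta_je_j$, where the $\zeta_j$ are i.i.d.\ $N(0,I_d)$ and independent of the Gaussian process $G'$.
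\end{lemm}
\begin{proof}
In each component, add to the Wiener integrals of the $e_j$ an independent Gaussian sequence with covariance $\delta_{ij}-\jb{e_i,e_j}$, and call the result $\zeta_j$. Then $G-\sum\zeta_je_j$ is uncorrelated with every $\zeta_j$.
\end{proof}

The Cameron--Martin norm of $B$ is given by $\|e\|_{\mathfrak H}^2=c_H\int|\omega|^{2H-1}|\widehat{e'}(\omega)|^2d\omega$. It is dominated by the Sobolev norm of order two. We can therefore fix a nonzero $\psi\ge0$ in $C_c^\infty(0,1)$ with $\|\sum c_j\psi(\cdot-j)\|_{\mathfrak H}^2\le\frac14\sum c_j^2$, and write
\begin{equation}\label{dec}
B=B'+\sum_{j\in\mathbb Z}\zeta_j\psi(\cdot-j).
\end{equation}
The increments of $B'$ are stationary under integer shifts. The variance of $\int\varphi\cdot dB'$ lies between $3/4$ and $1$ times that of $\int\varphi\cdot dB$. A function $u\in C^1[-L,0]$ has a compactly supported extension whose primitive has $\mathfrak H$-norm $\lesssim L\|u\|_{C^1}$. Hence, for step functions $\varphi$ supported in $[-L,0]$,
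\begin{equation}\label{window}
\Big|\int\varphi\cdot u\,dt\Big|\lesssim L\|u\|_{C^1}\Big\|\int\varphi\cdot dB'\Big\|_{L^2(\Omega)} .
\end{equation}
Let $\mathcal H_L$ be the Gaussian space spanned by these integrals. By \eqref{window}, there are $\mathbf e_1,\dots,\mathbf e_d\in\mathcal H_L$ of norm $\lesssim L$ with $E[\mathbf e_i\int\varphi\cdot dB']=\int\varphi_i\,dt$. Write $E_a$ for the expectation when $B'_t$ is replaced by $B'_t+at$. For square integrable functions $G$ of $\mathcal H_L$, the Cameron--Martin formula gives
\begin{equation}\label{CM}
\partial_a^\alpha E_aG|_{a=0}=E[G\,{:}\mathbf e^\alpha{:}],\qquad
|\partial_a^\alpha E_aG|\le C_\alpha L^{|\alpha|}(E_a|G|^2)^{1/2},
\end{equation}
where the colons denote the Wick product.

For a measurable functional $F$ of the path on $[-N,0]$, put $F^L=E[F(X^L)|B']$. This is a function of $\mathcal H_L$. Let $\|F\|_\sharp$ be the supremum of $\|F(X^L)\|_{L^4(\Omega)}$ over $L\ge N$ and over the drifts $g_t+a$, $|a|\le1$.

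\begin{prop}\label{forget}
Equation \eqref{inh} has a solution $\bar X$ on $\R$ such that $(\zeta_i)_{i\ge j}$ is independent of $\mathcal F_j=\sigma(B';\bar X_t,t\le j)$ for every $j$, and
\begin{equation}\label{rep}
\bar X_t=Y_t+\int_{-\infty}^te^{-\kappa(t-s)}g_s(\bar X_s)ds .
\end{equation}
If $g_t$ does not depend on $t$, then $\bar X$ and the increments of $B'$ are jointly stationary under integer shifts. Moreover:
\begin{itemize}
\item[(i)] Let a solution $X$ start at an integer $j$, with $(X_j,B')$ independent of $(\zeta_i)_{i\ge j}$. On $[j+T,\infty)$, the laws of $X$ and $\bar X$ differ by at most $Ce^{-cT}(1+E|X_j|)$ in total variation.
\item[(ii)] For $L\ge N$, $\|E[F(\bar X)|\mathcal F_{-L}]-F^L\|_{L^2(\Omega)}\lesssim e^{-cL}\|F\|_\sharp$.
\item[(iii)] Let $\|F\|_\sharp<\infty$, and let $\nu_F(a)=EF(\bar X)$ for the drift $g_t+a$. Then $\nu_F$ is smooth for $|a|<1$, with $|\partial^\alpha\nu_F|\le C_\alpha\|F\|_\sharp$ and $|\partial_a^\alpha(\nu_F(a)-E_aF^L)|\le C_\alpha e^{-cL}\|F\|_\sharp$.
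\end{itemize}
\end{prop}

\begin{proof}
Let $Y'_t=\int_{-\infty}^te^{-\kappa(t-s)}dB'_s$ and $W=X-Y'$. Given $B'$, the sequence $(W_j)$ is a Markov chain:
\[
W_{j+1}=e^{-\kappa}W_j+\vartheta\zeta_j+\int_j^{j+1}e^{-\kappa(j+1-s)}g_s(X_s)ds,\qquad
\vartheta=-\kappa\int_0^1e^{-\kappa(1-s)}\psi(s)ds\ne0 .
\]
The integral of $g_s$ is bounded and Lipschitz in $\zeta_j$, uniformly in $W_j$ and $B'$. So the kernels satisfy $\int|y|P_j(x,dy)\le e^{-\kappa}|x|+C$. By Brouwer's theorem, the Lipschitz map $\zeta_j\mapsto W_{j+1}$ is onto. If $|x|\le R$ and $A$ is a Borel subset of the unit ball, the preimage of $A$ thus has Lebesgue measure at least $c|A|$, and it lies in a ball depending only on $R$. Therefore $P_j(x,A)\ge c_R|A|$.

By Hairer and Mattingly \cite[Theorem 1.3]{HM}, a kernel with these two properties strictly contracts the distance $\int(1+c'|x|)d|\pi-\pi'|$ between probability measures. The constant $c'>0$ and the contraction factor depend only on the constants in the two properties. They are thus independent of $j$ and $B'$.

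Since $E|Y'_j|\lesssim1$, the conditional laws of $X^L_j-Y'_j$ converge as $L\to\infty$ to laws $\pi_j$ with bounded first moments and $\pi_jP_j=\pi_{j+1}$. The corresponding two-sided chain defines $\bar X$. Stationarity and (i) follow, and variation of constants gives \eqref{rep}.

In (ii), let $\pi,\pi'$ be the two conditional laws of the path on $[-N,0]$. We have $E\|\pi-\pi'\|_{TV}\lesssim e^{-cL}$ and
\[
|\pi F-\pi'F|^2\le\|\pi-\pi'\|_{TV}\,(\pi+\pi')|F|^2 .
\]
Also $\|F(\bar X)\|_{L^4(\Omega)}\le\|F\|_\sharp$ by (i). The Cauchy--Schwarz inequality gives (ii). In particular,
\begin{equation}\label{approx}
\|E[F(\bar X)|B']-F^L\|_{L^2(\Omega)}\lesssim e^{-cL}\|F\|_\sharp .
\end{equation}
The same proof applies to $g_t+a$. By \eqref{CM}, $|\partial_a^\alpha E_a(F^{L+1}-F^L)|\le C_\alpha L^{|\alpha|}e^{-cL}\|F\|_\sharp$. Summing over $L$ proves (iii).
\end{proof}

The next result shows that the part of an empirical average which is larger than $n^{-1/2}$ has finite dimension.

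\begin{prop}\label{ergodic}
There is a random vector $\eta^*=(\eta^*_\alpha)_{1\le|\alpha|\le M}$, depending on $n$ but not on $F$, such that $P(|\eta^*|>n^{2(H-1)/3})\lesssim n^{-1}$ and, for $g_t=g\in\G$,
\[
E\Big|\frac1n\sum_{j=1}^nF(\bar X_{j+\cdot})-\nu_F(0)-\sum_{1\le|\alpha|\le M}\eta^*_\alpha\partial^\alpha\nu_F(0)\Big|^2\lesssim\frac{\|F\|_\sharp^2}n .
\]
\end{prop}

\begin{proof}
Let $\|F\|_\sharp=1$ and $\bar F=E[F(\bar X)|B']$. By Proposition \ref{forget}(ii) and \eqref{approx}, the shifts of $F(\bar X)-\bar F$ have exponentially decaying covariances.

Put $\mathsf H_\alpha={:}(B'_0-B'_{-1})^\alpha{:}/\alpha!$, so that $E_a\mathsf H_\alpha=a^\alpha/\alpha!$. Let $\eta^*_\alpha$ be the average of its shifts by $1,\dots,n$. If $M\ge1$, then $H>1/2$ and $E|\eta^*|^2\lesssim n^{2H-2}$. The tail bound follows from the equivalence of moments on a fixed Wiener chaos \cite{NP}.

It remains to prove that the shifts of $G=\bar F-\sum_{|\alpha|\le M}\partial^\alpha\nu_F(0)\mathsf H_\alpha$ have summable covariances. Put
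\[
G^L=F^L-\sum_{|\alpha|\le M}\partial_a^\alpha E_aF^L|_{a=0}\,\mathsf H_\alpha .
\]
Then $\|G-G^L\|_{L^2(\Omega)}\lesssim e^{-cL}$. Let $G_p\in\mathcal H_L^{\otimes p}$ be the chaos kernels of $G^L$, normalized so that $\sum\|G_p\|^2=E|G^L|^2$. By \eqref{CM}, $G_p$ is orthogonal to $\mathrm{span}(\mathbf e_1,\dots,\mathbf e_d)^{\otimes p}$ for $p\le M$.

For an integer $t>2L$, the covariance of $G^L$ and its shift by $t$ is $\sum_p\jb{G_p,\mathsf C^{\otimes p}G_p}$. Here $\mathsf C$ is the cross-covariance operator of the two windows, with kernel $H(2H-1)(t+v-u)^{2H-2}$ on $[-L,0]^2$. Let $\mathsf C_0=H(2H-1)t^{2H-2}\sum_i\mathbf e_i\otimes\mathbf e_i$. Applying \eqref{window} in each variable gives
\[
\|\mathsf C\|+\|\mathsf C_0\|\lesssim L^2t^{2H-2},\qquad\|\mathsf C-\mathsf C_0\|\lesssim L^3t^{2H-3}.
\]
Moreover $\mathsf C_0^{\otimes p}G_p=0$ for $p\le M$. Take $t$ large and $L=\lceil\log^2t\rceil$. The covariance of $G$ and its shift by $t$ is then
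\[
O\big(e^{-cL}+L^3t^{2H-3}+(L^2t^{2H-2})^{M+1}\big).
\]
This is summable because $(M+1)(2-2H)>1$.
\end{proof}

\section{Proofs}

Until the proof of Theorem \ref{main}, we write $X$ for $\bar X$. Let $J_{s,t}$ be the Jacobian of the flow from $s$ to $t$. For a path functional $F$, let $D_sF$ be the row vector defined by
\[
D_sF\,v=\frac d{d\epsilon}F(X+\epsilon1_{[s,\infty)}J_{s,\cdot}v)\Big|_{\epsilon=0}.
\]

\subsection{Dependence on the drift}

We use the following form of Gaussian integration by parts. Let $z\sim N(0,I_{2d})$, and let $\Phi:\R^{2d}\to\R^{2d}$ have bounded derivatives of orders $1,\dots,m+1$ and bounded $(\nabla\Phi)^{-1}$. Then, for $|\alpha|\le m$,
\begin{equation}\label{IBP}
E[(\partial^\alpha u)(\Phi(z))A(z)]=E[u(\Phi(z))S_\alpha],\qquad
|S_\alpha|\le C\jb{z}^m\sum_{|\alpha'|\le m}|\partial^{\alpha'}A(z)| .
\end{equation}
Here $u$ and $A$ are $C^m$ with derivatives of at most exponential growth, $S_\alpha$ does not depend on $u$, and $C$ depends only on $d$, $m$ and the bounds for $\Phi$. To see this, write $(\nabla u)\circ\Phi=\nabla(u\circ\Phi)(\nabla\Phi)^{-1}$, integrate by parts in $z$, and iterate. We call $A$ the amplitude.

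\begin{lemm}\label{steps}
Let $0<t-s\le N+2$ and $\delta=\min(t-s,1)$. We can write $B'=B''+z_1e_1+z_2e_2$, where $e_1'$ is supported in $[s-1/4,s]$, $e_2'$ is supported in $[s,t]$, and $z=(z_1,z_2)\sim N(0,I_{2d})$ is independent of $B''$, $(\zeta_j)$ and the path before $s-1/4$. Given these, \eqref{IBP} holds with a uniform constant for
\[
\Phi(z)=\big(X_s,\ \delta^{-H}(X_t-X_s)\big).
\]
This can be done for two pairs $(s,t)$ simultaneously.
\end{lemm}

\begin{proof}
Let $\Psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Put
\[
e_1(u)=\epsilon\Psi\Big(\frac{u-s}\tau\Big),\qquad e_2(u)=\epsilon\delta^H\Psi\Big(\frac{u-t}{\tau\delta}\Big).
\]
Both have norm $\epsilon\tau^{-H}\|\Psi\|_{\mathfrak H}<\infty$. Given $\tau$, we take $\epsilon$ so small that Lemma \ref{split} applies to the family in \eqref{dec} together with four such functions.

We have $\partial_{z_i}X_u=\int_{-\infty}^uJ_{v,u}de_i(v)$. Thus $\nabla\Phi$ is block triangular with diagonal blocks $\epsilon(I+O(\tau))$, and we fix $\tau$ small. By Gronwall's lemma, the $z$-derivatives of $X_u$ of orders $1,\dots,m+1$ are bounded for $u\le t$. Up to a term free of $z$, the increment $X_t-X_s$ is $\epsilon\delta^Hz_2$ plus the integral of the drift over $[s,t]$. The derivatives of this integral are $O(\delta)$, so those of $\Phi$ are bounded.
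\end{proof}

Taking $(s,t)=(-1/2,0)$, we obtain
\begin{equation}\label{decay}
|E[Ae^{-ik\cdot X_0}]|\lesssim\jb{k}^{-m}E|A|
\end{equation}
whenever $A$ does not depend on the corresponding $z$. This applies to $A=\phi_\xi$.

We call $F$ admissible if $F(X)=\exp\{l(X_{-N},\dots,X_0)+\int_{-N}^0u_t(X_t)dt\}$, where $l$ is a complex affine function and $u_t$ is bounded in $C_b^{m+1}$. Although $J_{s,0}$ may grow exponentially, the mean influence of the remote past is small.

\begin{lemm}\label{far}
For equation \eqref{inh}, admissible $F$, $\chi\in C_b^\infty$, $\ell\in\R^d$ and $s\le-N-2$,
\[
\big|E[D_sF\,\chi(X_s)e^{i\ell\cdot X_s}]\big|\lesssim e^{cs}\jb{\ell}^{1-m}\|\chi\|_{C^m}\|F\|_\sharp\,P(X_s\in\supp\chi)^{1/4}.
\]
If $F=F_{\xi,k}$ and $\chi=1$, the left side is at most $C(\xi)e^{cs}\jb{k}^{1-m}\jb{\ell}^{1-m}$.
\end{lemm}

\begin{proof}
Use Lemma \ref{steps} with $t=\lceil s\rceil+1$. As $\delta=1$, we may take $\Phi=(X_s,X_t)$. We have $F=U(X_t)$, where $U$ depends only on the noise increments after $t$, and $D_sF=\nabla U(X_t)J_{s,t}$. Apply \eqref{IBP} to $u(x,y)=e^{i\ell\cdot x}U(y)$, with one derivative in $y$ and, if $|\ell|\ge1$, with $m-1$ derivatives in $x$. The expectation becomes $E[FS]$, where
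\[
|S|\lesssim\jb{\ell}^{1-m}\|\chi\|_{C^m}\jb{z}^m1_{\{X_s\in\supp\chi\}} .
\]
The weight $S$ depends only on $z$ and the path up to $t$. Its integral in $z$ vanishes, as we see by taking $U=1$. Since $F^{|t|}$ does not depend on $z$,
\[
E[FS]=E\big[(E[F|\mathcal F_t]-F^{|t|})S\big].
\]
Proposition \ref{forget}(ii) and H\"older's inequality give the first claim.

For the second, $\|F_{\xi,k}\|_\sharp\le C(\xi)$, because $X^L$ differs from the solution of the linear equation by a bounded process. By \eqref{decay} with $A=\phi_\xi S$, we also have $|E[FS]|\le C(\xi)\jb{k}^{-m}\jb{\ell}^{1-m}$. Take a weighted geometric mean of the two bounds.
\end{proof}

Let $g,g'\in\G$, $f=g'-g$ and $|a|\le1$. We claim that
\begin{equation}\label{resp}
\nu_{g'+a}-\nu_{g+a}=\int_0^1\dot\nu_{g+\theta f+a}f\,d\theta,\qquad
\dot\nu_gf(\xi,k):=\int_{-\infty}^0E_g[D_sF_{\xi,k}\,f(X_s)]ds .
\end{equation}
Indeed, for the drift $g_t=g+a+\theta f1_{\{t\ge-L\}}$ we have $\partial_\theta X_t=\int_{-L}^tJ_{s,t}f(X_s)ds$. Hence $\partial_\theta EF_{\xi,k}=\int_{-L}^0E[D_sF_{\xi,k}f(X_s)]ds$. Integrate in $\theta$ and let $L\to\infty$. For each $s$, the integrand converges by Proposition \ref{forget}(i) and uniform moment bounds. It is dominated by Lemma \ref{far}, since $\hat f\in L^1$. This proves \eqref{resp}. Note that $g+\theta f\in\G$.

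We now find the leading part of $\dot\nu$ at high frequencies. Put
\[
Tf(k)=\int\jb{k-\ell}^{1-q}|\widehat{\D f}(\ell)|d\ell,\qquad c_*=\int_0^\infty e^{-u^{2H}/2}du .
\]
We have $|k\cdot\hat f(\ell)|\le\jb{k-\ell}|\widehat{\D f}(\ell)|$, and so, for any function $p$,
\begin{equation}\label{mult}
|\widehat{\dv(pf)}(k)|\le\sup_{k'}\big(\jb{k'}^q|\hat p(k')|\big)\,Tf(k).
\end{equation}

\begin{lemm}\label{high}
For each $\xi$ there is a bounded function $\varepsilon_\xi(k)$, tending to $0$ as $|k|\to\infty$, such that for all $g\in\G$, $|a|\le1$ and $f\in\G-\G$,
\[
\big|\jb{k}^{1/H}\dot\nu_{g+a}f(\xi,k)+c_*\widehat{\dv(p_{g+a,\xi}f)}(k)\big|\le\varepsilon_\xi(k)\,Tf(k).
\]
\end{lemm}

\begin{proof}
In this proof constants may depend on $\xi$. Write $p=p_{g+a,\xi}$ and $\Gamma_s=E[D_sF_{\xi,k}e^{i\ell\cdot X_s}]$, so that $\dot\nu_{g+a} f=(2\pi)^{-d}\iint\Gamma_s\hat f(\ell)\,ds\,d\ell$.

For $s\le-1/2$ we have $|\Gamma_s|\lesssim e^{cs}(1+|k|+|\ell|)^{1-m}$. If $s\le-N-2$, this follows from Lemma \ref{far}. Otherwise we use Lemma \ref{steps} with $t=0$. The amplitude is $e^{ik\cdot X_0}D_sF_{\xi,k}$, whose derivatives are $O(\jb{k}\phi_\xi)$.

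For $-1/2<s<0$, write $\Gamma_s=-ik^TI_s+\Gamma_s'$, where
\[
I_s=E\big[\phi_\xi\,e^{-ik\cdot(X_0-X_s)}e^{-i(k-\ell)\cdot X_s}\big]
\]
and $\Gamma'_s$ is the term containing $J_{s,0}-I$. This matrix and its $z$-derivatives are $O(|s|)$. By Lemma \ref{steps},
\[
|I_s|\lesssim(1+|s|^H|k|+|k-\ell|)^{-m},\qquad|\Gamma'_s|\lesssim|k||s|(1+|s|^H|k|+|k-\ell|)^{-m}.
\]
Since $m\ge q+2/H+1$,
\[
\jb{k}^{1/H}\Big(\int_{-\infty}^{-1/2}|\Gamma_s|ds+\int_{-1/2}^0|\Gamma_s'|ds\Big)\lesssim\jb{k}^{1-1/H}\jb{k-\ell}^{-q}.
\]
As $1/H>1$, these terms belong to the remainder. It suffices to show that
\begin{equation}\label{symbol}
\Big|\jb{k}^{1/H}\int_{-1/2}^0I_s\,ds-c_*\hat p(k-\ell)\Big|\le\varepsilon_\xi(k)\jb{k-\ell}^{-q}.
\end{equation}
Both terms on the left are $O(\jb{k-\ell}^{-q-1})$. We may therefore suppose that $k-\ell$ is bounded.

Put $s=-u|k|^{-1/H}$ and $s'=-|s|^{1/2}$, with $u$ fixed and $|k|\to\infty$. In $L^2(\Omega)$, we have
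\[
k\cdot(X_0-X_s)-k\cdot(B_0-B_s)=O(|k||s|)\to0,\qquad X_s-X_{s'}\to0,\qquad X_0-X_{s'}\to0 .
\]
In the Mandelbrot--Van Ness representation of $B_0-B_s$, the part generated before $s'$ has norm $O(|s||s'|^{H-1})=o(1/|k|)$. The other part is independent of the increments of $B$ before $s'$. For the solutions $X^L$, it is thus independent of $(\phi_\xi,X_{s'})$. Hence
\[
I_s-e^{-u^{2H}/2}E[\phi_\xi e^{-i(k-\ell)\cdot X_0}]\to0,
\]
uniformly in $g$, $a$ and $L$, and so also for the stationary solution. Dominated convergence in $u$ proves \eqref{symbol}.
\end{proof}

\subsection{Steering by past observations}

Let $\rho$ be the covariance function of one component of $Y$. Put
\[
\varrho(t)=\rho(t)-e^{-\kappa}\rho(t+1),\qquad\mu_\xi(t)=\sum_{j=1}^{N-1}\xi_j\varrho(t+j).
\]
Thus $\mu_\xi$ is the mean of $Y$ under the weight $\phi_\xi(Y)$. We use the same notation for scalar sequences. The next lemma needs both $d\ge2$ and $H\ne1/2$.

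\begin{lemm}\label{curve}
There exist $N=N(\kappa,H)$, $\xi^0\in\R^{N-1}$ and $\xi^*\in(\R^d)^{N-1}$ such that $\sum_j\xi^0_j=0$, $\sum_j\xi_j^*=0$, $\mu_{\xi^0}(0)=1$, $\mu_{\xi^*}(0)=0$, and
\[
|\mu_{\xi^*}(s)|\ge c\,\varpi(s)\quad(s<0),\qquad\varpi(s):=\min(|s|,|s|^{2H-3}).
\]
Moreover, $\omega=-\mu_{\xi^*}'(0)$ exists and is nonzero.
\end{lemm}

\begin{proof}
We have $\rho=(4\kappa)^{-1}e^{-\kappa|\cdot|}*(|\cdot|^{2H})''$, so $\rho$ is smooth away from $0$. Split $(|\cdot|^{2H})''$ into a compactly supported distribution and a smooth function. The first part contributes exponentially small terms at infinity, and the second can be differentiated under the integral. As $|t|\to\infty$, this gives
\[
\varrho(t)\sim c_\varrho|t|^{2H-2},\qquad\varrho'(t)\sim c_\varrho(|t|^{2H-2})',\qquad c_\varrho=\frac{(1-e^{-\kappa})H(2H-1)}{\kappa^2}\ne0 .
\]
In particular $(\varrho(j))_{j\ge1}$ is not constant, and $\xi^0$ exists for large $N$.

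Let $E_N$ be the space of $y\in\R^{N-1}$ with $\sum y_j=\sum y_j\varrho(j)=0$. Extending by zeros, we regard these spaces as increasing. On $E_N$, the linear forms $l_s(y)=\mu_y(s)/\varpi(s)$ extend continuously to $s\in[-\infty,0]$. The form $l_0$ is $-\sum y_j\varrho'(j)$, and $l_{-\infty}$ is a nonzero multiple of $\sum jy_j$.

A form $\sum y_ju_j$ vanishes on every $E_N$ only if $u_j=c_1+c_2\varrho(j)$ for all $j\ge1$. This is impossible for $u_j=j$. For $u_j=\varrho'(j)$, the asymptotics force $c_1=c_2=0$, which is false. For $u_j=\varrho(s+j)$ with $s<0$, they force $c_1=0$ and $c_2=1$, which is false because $\varrho$ is eventually strictly monotone. By compactness of $[-\infty,0]$, there is an $N$ such that no $l_s$ vanishes on $E_N$.

For $\xi\in E_N^d$, apply $l_s$ to each coordinate. For each $s$, the equation $l_s(\xi)=0$ defines a subspace of codimension $d\ge2$. It depends smoothly on $s$ outside a finite set. The union of these subspaces therefore has measure zero. Any $\xi^*$ outside this union has the required properties, again by compactness.
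\end{proof}

We fix these objects. For $V\ge1$ and $|v|\le1$, put $\xi(V,v)=(V\xi_j^*+\xi^0_jv)_j$. Let $\gamma_v$ be the $N(v,\rho(0)I_d)$ density, and define
\[
\Lambda_vf(k)=-ik\cdot\int e^{-ik\cdot x}\gamma_v(x)\int_0^\infty f(x+u\omega)\,du\,dx .
\]

\begin{lemm}\label{steer}
Let $\xi=\xi(V,v)$. As $V\to\infty$, uniformly in $g\in\G$ and $f\in\G-\G$:
\begin{itemize}
\item[(a)] $\sup_k\jb{k}^q|\nu_g(\xi,k)-\hat\gamma_v(k)|\to0$;
\item[(b)] $\sup_{|k|\le1}|\partial^\alpha\nu_g(\xi,k)-(-ik/\kappa)^\alpha\hat\gamma_v(k)|\to0$ for every $\alpha$;
\item[(c)] $\sup_{|k|\le1}|V\dot\nu_gf(\xi,k)-\Lambda_vf(k)|\le o(1)\|f\|_{-r}$.
\end{itemize}
\end{lemm}

\begin{proof}
Constants in this proof do not depend on $V$. Let $\lambda(s)=\xi_je^{\kappa(s+j)}$ on $(-j-1,-j]$ for $1\le j<N$, and $\lambda=0$ elsewhere. Since $\int\lambda=0$, for the drift $g+a$ we have
\[
F_{\xi,k}=C_\xi e^{\int\lambda\cdot dB}\,\tilde F,\qquad\tilde F=\exp\Big\{\int\lambda(t)\cdot g(X_t)dt-ik\cdot X_0\Big\}.
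\]
Let $\tilde P$ be the probability with density $C_\xi e^{\int\lambda\cdot dB}$. Apply the Cameron--Martin theorem to $X^L$ and let $L\to\infty$. By Proposition \ref{forget}(i), under $\tilde P$ the process $X-\mu_\xi$ has the law of the two-sided solution of \eqref{inh} with $g_t=g(\cdot+\mu_\xi(t))+a$. These drifts are bounded in $C_b^{m+1}$ uniformly in $V$. So Proposition \ref{forget} and Lemmas \ref{steps} and \ref{far} apply under $\tilde P$ with uniform constants. By \eqref{rep},
\begin{equation}\label{tilted}
X_t=\tilde Y_t+V\mu_{\xi^*}(t)+\mu_{\xi^0}(t)v+\frac a\kappa+\int_{-\infty}^te^{-\kappa(t-s)}g(X_s)ds,
\end{equation}
where $\tilde Y$ has the law of $Y$.

Fix $\chi\in C_c^\infty$ equal to $1$ on $\{|x|\le R_0\}$. Let $\Omega_V$ be the event that $X$ meets $\supp\chi$ during $[-N,-1]$. The last three terms of \eqref{tilted} are bounded. Lemma \ref{curve} and Gaussian tail bounds give
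\begin{equation}\label{avoid}
\pi_s:=\tilde P(X_s\in\supp\chi)\lesssim e^{-cV^2\varpi(s)^2},\qquad\tilde P(\Omega_V)\lesssim e^{-cV^2}.
\end{equation}
Hence the last term of \eqref{tilted} is $O(1/V)$ in $L^1(\tilde P)$ for $t\in[-1,0]$. Outside $\Omega_V$ we have $\tilde F=e^{-ik\cdot X_0}$, and always $|\tilde F|\le e^{CV}$. Therefore
\[
|\nu_{g+a}(\xi,k)-e^{-ik\cdot a/\kappa}\hat\gamma_v(k)|\lesssim\jb{k}/V .
\]
Together with \eqref{decay} and $m>q$, this proves (a).

The bound for $\tilde P(\Omega_V)$ also holds for the solutions started at $-L$. Thus $\|\tilde F\|_\sharp\lesssim1$, where $\tilde F$ is viewed as a functional of $X-\mu_\xi$. By Proposition \ref{forget}(iii), every $a$-derivative of $\nu_{g+a}(\xi,k)$ is bounded uniformly in $V$. For a smooth function $u$ on the unit ball with values in a Hilbert space, Taylor's formula gives
\begin{equation}\label{interp}
\|\partial^\alpha u(0)\|\le C_p\big(\epsilon^{-|\alpha|}\sup\|u\|+\epsilon^{p-|\alpha|}\sup\|\nabla^pu\|\big),\qquad|\alpha|<p,\quad0<\epsilon\le1 .
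\end{equation}
Applying this to $u(a)=\nu_{g+a}(\xi,k)-e^{-ik\cdot a/\kappa}\hat\gamma_v(k)$ proves (b).

For (c), let $a=0$ and $|k|\le1$. Since $f=\chi f$,
\[
\dot\nu_gf=(2\pi)^{-d}\iint\Gamma_s(\ell)\hat f(\ell)\,ds\,d\ell,\qquad\Gamma_s(\ell)=E[D_sF_{\xi,k}\,\chi(X_s)e^{i\ell\cdot X_s}].
\]
The matrix path $y=1_{[s,\infty)}J_{s,\cdot}$ satisfies $y'+\kappa y=\delta_sI+\nabla g(X)y$. It follows that
\[
\Gamma_s(\ell)=\tilde E[A_se^{i\ell\cdot X_s}],\qquad A_s=(D_s\tilde F+\tilde F\lambda(s)^T)\chi(X_s).
\]
We claim that
\begin{equation}\label{dom}
|\Gamma_s(\ell)|\lesssim e^{cs}\jb{\ell}^{1-m}\pi_s^{1/4},\qquad s<0 .
\end{equation}
For $s\le-N-2$, this is Lemma \ref{far} for $\tilde F$. For the other $s$, use Lemma \ref{steps} with $t=0$. On the complement of $\Omega_V$, which is open in $z$, we have $A_s=-ie^{-ik\cdot X_0}k^TJ_{s,0}\chi(X_s)$. So the $z$-derivatives of $A_s$ up to order $m$ are bounded by $C(1+e^{CV}1_{\Omega_V})1_{\{X_s\in\supp\chi\}}$. Now \eqref{IBP}, \eqref{avoid} and H\"older's inequality give \eqref{dom}.

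By \eqref{avoid} and \eqref{dom}, $V\int_{-\infty}^{-1}|\Gamma_s(\ell)|ds\lesssim V^{-1}\jb{\ell}^{1-m}$. On $(-1,0)$ substitute $s=-u/V$. The integrand is then dominated by $Ce^{-cu^2}\jb{\ell}^{1-m}$. By \eqref{tilted},
\[
(X_s,X_0,J_{s,0})-(\tilde Y_0+v+u\omega,\ \tilde Y_0+v,\ I)\to0
\]
in probability, uniformly in $g$. Therefore $V\int_{-\infty}^0\Gamma_s(\ell)ds$ is $O(\jb{\ell}^{1-m})$ and converges to $\Lambda_v(\chi e^{i\ell\cdot}I)(k)$, uniformly in $g$, $k$ and bounded $\ell$. Since $m-1>r+d/2$, the convergence holds in $L^2(\jb{\ell}^{2r}d\ell)$. This proves (c).
\end{proof}

\subsection{Stability}

For the weights in \eqref{weight}, write $\|f\|_{(w)}=\|w\hat f\|_{L^2}$. Uniformly in $K$ and $\iota$,
\[
\jb{k}^{-r}\le w(k)\le1,\qquad w(k)\lesssim\jb{k-\ell}^rw(\ell).
\]
By Young's inequality, $\|wTf\|_{L^2}\lesssim\|\D f\|_{(w)}$. For the same reason, multiplication by a fixed function in $C_c^\infty$ is bounded for $\|\cdot\|_{(w)}$, uniformly in $w$.

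\begin{prop}\label{key}
There is a finite set $\Xi$ such that, for all $K$ and $\iota$, all $g,g'\in\G$, all $\eta$ and $|a|\le1$,
\begin{align}
[\nu_{g'+a}-\nu_{g+a}]_\Xi&\lesssim\|\D(g'-g)\|_{(w)},\label{forward}\\
\|\D(g'-g)\|_{(w)}&\lesssim[\nu_{g'}-\nu_g+\eta\cdot\partial\nu_g]_\Xi .\label{inverse}
\end{align}
\end{prop}

\begin{proof}
For any finite $\Xi$, inequality \eqref{forward} follows from \eqref{resp}, Lemma \ref{high}, \eqref{mult} and \eqref{decay}. To prove \eqref{inverse}, put $f=g'-g$ and $\Delta=\nu_{g'}-\nu_g$. Let $v_0=0$, let $v_1,\dots,v_d$ be the standard basis, and put $\Xi_V=\{\xi(V,v_j):0\le j\le d\}$. We choose three values of $V$ in turn.

\emph{Step 1: high frequencies.} We have
\begin{equation}\label{algebra}
\dv(\gamma_vf)=\gamma_v\big(\dv f+(v-x)\cdot f/\rho(0)\big).
\end{equation}
Hence $\D f$ is a linear combination of the functions $\dv(\gamma_{v_j}f)$ with fixed smooth coefficients. These coefficients may be cut off outside $\{|x|\le R_0\}$. So $\|\D f\|_{(w)}\lesssim\sum_j\|\dv(\gamma_{v_j}f)\|_{(w)}$.

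By \eqref{resp}, \eqref{mult} and Lemmas \ref{high} and \ref{steer}(a), for $\xi=\xi(V,v_j)$,
\[
c_*|\widehat{\dv(\gamma_{v_j}f)}(k)|\le\jb{k}^{1/H}|\Delta(\xi,k)|+(o(1)+\varepsilon_\xi(k))Tf(k),
\]
where $o(1)$ refers to $V\to\infty$. Fix $V=V_1$ so that the $o(1)$ term is absorbed by $\frac14\|\D f\|_{(w)}$. Then fix $k_0$ so that the same holds for the $\varepsilon_\xi$ term on $|k|>k_0$. On $|k|\le k_0$, the Cauchy--Schwarz inequality gives $Tf(k)\lesssim\|f\|_{-r-1}$. We obtain
\begin{equation}\label{garding}
\|\D f\|_{(w)}\lesssim[\Delta]_{\Xi_{V_1}}+\|f\|_{-r-1}.
\end{equation}

\emph{Step 2: low frequencies.} Each $\Lambda_vf(k)$ is the pairing of $f$ with a smooth function. Thus $\Lambda=(\Lambda_{v_j})_j$ is a bounded operator into $L^2(\{|k|\le1\})^{d+1}$ on the space of distributions supported in $\{|x|\le R_0\}$ with the norm $\|\cdot\|_{-r-1}$.

This operator is injective. Indeed, $G=\int_0^\infty f(\cdot+u\omega)du$ is a tempered distribution, so $\gamma_vG$ has an entire Fourier transform. If $\Lambda f=0$, then $\dv(\gamma_{v_j}G)=0$ for all $j$. By \eqref{algebra}, $G=0$, and so $f=-(\omega\cdot\nabla)G=0$.

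By Rellich's theorem and injectivity, for every $\epsilon>0$ there is a $C_\epsilon$ such that
\[
\|f\|_{-r-1}\le\epsilon\|f\|_{-r}+C_\epsilon\|\Lambda f\|.
\]
By \eqref{resp} and Lemma \ref{steer}(c), $\|\Lambda f\|\le CV[\Delta]_{\Xi_V}+o(1)\|f\|_{-r}$. Also $\|f\|_{-r}\le\|\D f\|_{(w)}$. Choose $\epsilon$ small and then $V=V_2$ large. With $\Xi'=\Xi_{V_1}\cup\Xi_{V_2}$, inequality \eqref{garding} yields
\begin{equation}\label{noeta}
\|\D f\|_{(w)}\lesssim[\Delta]_{\Xi'} .
\end{equation}

\emph{Step 3: the Hermite terms.} Put $\Delta'=\Delta+\eta\cdot\partial\nu_g$. For $\xi\in\Xi'$ and $|\alpha|\le M$, we have $|\partial^\alpha\nu_g(\xi,k)|\lesssim\jb{k}^{1-m}$ by \eqref{decay}, Proposition \ref{forget}(iii) and \eqref{interp}. So \eqref{noeta} gives
\[
\|\D f\|_{(w)}\le C_1([\Delta']_{\Xi'}+|\eta|).
\]
For $\xi=\xi(V,0)$ and $|k|\le1$, Lemma \ref{steer}(b) and (c) give
\[
\Delta'(\xi,k)=\hat\gamma_0(k)\sum_\alpha\eta_\alpha(-ik/\kappa)^\alpha+o(1)|\eta|+O(V^{-1})\|f\|_{-r}.
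\]
The monomials are linearly independent on the unit ball. Hence, for all large $V$,
\[
|\eta|\le C_2([\Delta']_{\Xi_V}+V^{-1}\|\D f\|_{(w)}),
\]
with $C_2$ independent of $V$. Take such a $V=V_3\ge2C_1C_2$ and put $\Xi=\Xi'\cup\Xi_{V_3}$. This proves \eqref{inverse}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stab}]
Take $\iota=0$, $K=\infty$, $a=0$ and $\eta=0$ in Proposition \ref{key}.
\end{proof}

\subsection{The minimax rate}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
The estimator uses only observations after time $n/2-N$, and the loss is bounded. By Proposition \ref{forget}(i), we may replace $X$ by $\bar X$ at a cost $O(e^{-cn})$. Let $\eta^*$ be given by Proposition \ref{ergodic} for the average $\nu^n$. Since $\|F_{\xi,k}\|_\sharp\lesssim1$ for $\xi\in\Xi$,
\[
EQ_n(g,\eta^*)\lesssim\frac1n\int w(k)^2\jb{k}^{2/H}dk\lesssim\frac{K^{d+2/H-2\iota}}n=K^{-2\beta}.
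\]
Put $\delta_n=n^{(H-1)/2}$ and $f=g_n-g$. Outside an event of probability $O(1/n)$ we have $|\eta^*|\le\delta_n$, and then $Q_n(g_n,\eta_n)\le Q_n(g,\eta^*)+n^{-2}$. By \eqref{inverse} with $\eta=\eta_n-\eta^*$ and the triangle inequality,
\begin{equation}\label{basic}
\|\D f\|_{(w)}\lesssim Q_n(g,\eta^*)^{1/2}+n^{-1}+[\eta_n\cdot(\partial\nu_{g_n}-\partial\nu_g)]_\Xi .
\end{equation}
The last term is present only if $M\ge1$. In that case let $u(a)=\nu_{g_n+a}-\nu_{g+a}$. By \eqref{forward}, $[u(a)]_\Xi\lesssim\|\D f\|_{(w)}$. By Proposition \ref{forget}(iii), $[\nabla^pu(a)]_\Xi\le C_p\sqrt n$. Apply \eqref{interp} with $\epsilon=\delta_n^{1/(2M)}$ and a large fixed $p$. The last term of \eqref{basic} is then $\lesssim\delta_n^{1/2}\|\D f\|_{(w)}+n^{-1}$, and its first part is absorbed for large $n$.

Finally, $|\widehat{\Pi_\iota f}(k)|\le\jb{k}^{-\iota}|\widehat{\D f}(k)|$, and $w(k)=\jb{k}^{-\iota}$ for $\jb{k}\le K$. Therefore
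\[
\|\Pi_\iota f\|_0\le\|\D f\|_{(w)}+2R_1K^{-\beta}.
\]
It follows that $E\|\Pi_\iota f\|_0^2\lesssim K^{-2\beta}+n^{-1}\lesssim K^{-2\beta}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
\emph{The hypotheses.} Let $\chi$ be smooth, supported in $\{|x|\le R_0\}$, and equal to $1$ on a cube of side $s_0$. Put $\mathcal I=(2\pi/s_0)\mathbb Z^d\cap[K,2K]^d$. Let $\nabla_0=(-\partial_2,\partial_1,0,\dots,0)$ and $\nabla_1=\nabla$. With $\epsilon=c_0K^{-\beta-d/2}$, define
\[
f_\ell=\frac\epsilon K\nabla_\iota\big(\chi\cos(\ell\cdot x)\big),\qquad g_\theta=\sum_{\ell\in\mathcal I}\theta_\ell f_\ell,\qquad\theta\in[0,1]^{\mathcal I}.
\]
Then $\Pi_\iota g_\theta=g_\theta$ and $\|g_\theta\|_\beta\lesssim c_0$. So $g_\theta\in\G$ for small $c_0$, and $\|\nabla g_\theta\|_\infty\lesssim c_0$. On the cube, the $f_\ell$ are orthogonal with norms of order $\epsilon$.

Suppose that changing one coordinate of $\theta$ changes the law of the data by at most $1/2$ in total variation. Assouad's lemma \cite[Theorem 2.12]{Tsy} then bounds the minimax risk from below by $c|\mathcal I|\epsilon^2\gtrsim K^{-2\beta}$, as required. To verify this condition, we write
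\[
f_\ell=\epsilon\,\mathrm{Re}(A_\ell(x)e^{i\ell\cdot x}),\qquad\|A_\ell\|_{C^m}\lesssim1,\qquad\|\ell\cdot A_\ell\|_{C^m}\lesssim K^\iota .
\]

\emph{Reduction to a Markov chain.} Up to a constant, $\|e\|_{\mathfrak H}^2$ equals
\[
\iint\frac{|e(t)-e(s)|^2}{|t-s|^{2+2H}}ds\,dt\quad(H<1/2),\qquad\iint\frac{|e'(t)-e'(s)|^2}{|t-s|^{2H}}ds\,dt\quad(H>1/2).
\]
If $e_j\in C_c^\infty(j,j+1)$, at most two of the $e_j$ contribute at each $(s,t)$. Hence $\|\sum e_j\|_{\mathfrak H}^2\le2\sum\|e_j\|_{\mathfrak H}^2$. Apply Lemma \ref{split} to orthonormal bases of the closures of the spaces $C_c^\infty(j,j+1)$, divided by $\sqrt2$. We obtain $B=B^\circ+\sum_jZ^j$ with independent terms, which are continuous by Kolmogorov's criterion. The process $Z^j$ vanishes outside $(j,j+1)$, and its Cameron--Martin norm is $\sqrt2\|\cdot\|_{\mathfrak H}$ on $C_c^\infty(j,j+1)$. Given $B^\circ$, the observations form a Markov chain.

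\emph{One transition.} Consider the interval $[0,1]$, with $B^\circ$ and the starting point fixed. The following bounds are uniform in both. For $u\in C_b^\infty$,
\[
\partial_{\theta_\ell}Eu(X_1)=\int_0^1E[\nabla u(X_1)J_{t,1}f_\ell(X_t)]dt .
\]
Fix $t\in(0,1)$, let $t_*\in\{0,1\}$ be a nearest endpoint, and put $\delta=|t-t_*|$. Choose $\psi_0\in C_c^\infty(-1,1)$ with $\psi_0(0)=1$, and set
\[
e_1(s)=\delta^H\psi_0\Big(\frac{s-t}{\tau\delta}\Big),\qquad e_2=\psi .
\]
Their norms do not depend on $t$. For a small $\epsilon_0=\epsilon_0(\tau)$, Lemma \ref{split} separates $\epsilon_0(z_1e_1+z_2e_2)$ from $Z^0$. Put $\Phi(z)=(\delta^{-H}(X_t-X_{t_*}),X_1)$. By Gronwall's lemma,
\[
\partial_{z_1}X_s=\epsilon_0\big(e_1(s)I+O(\tau\delta^{1+H})\big),\qquad\partial_{z_2}(X_t-X_{t_*})=O(\epsilon_0\delta),
\]
and comparison with the linear equation gives $\partial_{z_2}X_1=\epsilon_0(\vartheta I+O(c_0))$. Thus
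\[
\nabla\Phi=\epsilon_0\begin{pmatrix}I+O(\tau)&O(1)\\O(\tau)&\vartheta I+O(c_0)\end{pmatrix}.
\]
This is uniformly invertible for small $\tau$ and $c_0$. The higher derivatives of $\Phi$ are bounded as in Lemma \ref{steps}. So \eqref{IBP} applies.

We have $e^{i\ell\cdot X_t}=e^{i\ell\cdot X_{t_*}}e^{i\delta^H\ell\cdot\Phi_1}$. If $t_*=0$, the first factor is constant, and one integration by parts in $\Phi_2$ removes the derivative from $u$. If $t_*=1$, we first write
\[
e^{i\ell\cdot x}\nabla u(x)=\nabla\big(e^{i\ell\cdot x}u(x)\big)-i\ell^Te^{i\ell\cdot x}u(x).
\]
The extra term has the amplitude $\ell^TJ_{t,1}A_\ell(X_t)$. This amplitude and its derivatives are $O(K^\iota+K\delta)$, because $J_{t,1}-I$ and its derivatives are $O(\delta)$. In both cases, $m-1$ integrations by parts in $\Phi_1$, performed when $K\delta^H\ge1$, give
\[
|E[\nabla u(X_1)J_{t,1}f_\ell(X_t)]|\lesssim\epsilon(K^\iota+K\delta)\jb{K\delta^H}^{1-m}\|u(X_1)\|_{L^2(\Omega)} .
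\]
Integrate in $t$, using $m-1>2/H$, and subtract a constant from $u$. We obtain
\begin{equation}\label{score}
|\partial_{\theta_\ell}Eu(X_1)|\lesssim\epsilon K^{\iota-1/H}\,\mathrm{Var}(u(X_1))^{1/2}.
\end{equation}
By mollification, this holds for $u\in C_b^1$.

\emph{All transitions.} For $U\in C_c^\infty(\R^{nd})$, put $U_j=E[U(X_1,\dots,X_n)|B^\circ,X_1,\dots,X_j]$. Differentiate the $n$ kernels one at a time and apply \eqref{score} to each. Since martingale differences are orthogonal,
\[
|\partial_{\theta_\ell}EU(X_1,\dots,X_n)|\lesssim\epsilon K^{\iota-1/H}\sum_{j=1}^n\|U_j-U_{j-1}\|_{L^2(\Omega)}\le\epsilon K^{\iota-1/H}\sqrt n\,\|U\|_\infty=c_0\|U\|_\infty .
\]
Integrating over $\theta_\ell\in[0,1]$ bounds the total variation distance by $Cc_0$. This is at most $1/2$ for small $c_0$, which completes the proof.
\end{proof}

\end{document}
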